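# The Computational Price of the Optimistic Prior in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling obtains frequentist guarantees in Markov games (MGs) through an optimistic prior, which weights each hypothesis by $\exp(\lambda\cdot\text{its minimax value})$. We ask how much computation this factor costs, and we determine the exponent. For matrix games the cost is $\exp(\tilde\Theta(\lambda^{2/3}))$. A sampler built from sparse strategies attains it for linear function classes, and under the randomized exponential time hypothesis no sampler does better, even for the tabular class. With $n$ observations of every entry, the exponent becomes $\min\{\lambda^{2/3},\lambda/\sqrt n\}$. From horizon two on, the exponent is $\lambda$, so plain rejection sampling is essentially optimal. For $T$ episodes and $\lambda=\sqrt T$, the two costs are $\exp(\tilde\Theta(T^{1/3}))$ and $\exp(\tilde\Theta(T^{1/2}))$.

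## 1. Introduction

In multi-agent reinforcement learning, the agents must explore an unknown game while they learn to play it. Posterior sampling offers a simple way to do so: draw a plausible game and play its equilibrium. Much of its appeal is computational, since one random draw replaces an optimization over a confidence set.

With general function approximation, the known frequentist guarantees use a modified prior. Following Zhang (2021) and Dann et al. (2021), Xiong et al. (2022) treat zero-sum MGs with two such priors. The main agent weights a hypothesis $f$ by $\exp(\lambda V_f)$, where $V_f$ is its minimax value. Her opponent, the booster agent, weights a hypothesis $g$ by $\exp(-\lambda V_g^\mu)$, where $V_g^\mu$ is its best-response value against the main agent's policy $\mu$. Taking $\lambda$ of order $\sqrt T$ gives $\sqrt T$-regret.

Xiong et al. leave open when these distributions can be sampled efficiently. In a tabular game, sampling is immediate for $\lambda=0$, and rejection handles any $\lambda$ in $e^{O(\lambda)}$ trials at fixed horizon. We ask for the true growth of the running time in $\lambda$. Our contributions are the following.

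- For matrix games with a linear function class, we sample the main agent's posterior in time $\exp(\tilde O(\lambda^{2/3}))$ and the booster agent's in polynomial time. A second sampler takes time $\exp(\tilde O(\lambda/\sqrt n))$ in tabular games with $n$ observations per entry.
- We prove that the smaller of these two exponents is optimal up to logarithmic factors. The lower bound holds with the uniform prior and equally many observations of every entry, even if only one action has to be produced.
- We prove that the exponent is $\lambda$ for the main agent from horizon two on. The same holds for the booster agent, and for the single-agent posterior of Dann et al., from horizon three on.

The lower bounds concern the sampling step on worst-case histories. The underlying tabular games can be learned in polynomial time by other methods (Liu et al., 2021).

### 1.1. Related Works

Computational difficulty is a recognized concern for optimistic priors (Xiong et al., 2022; Li et al., 2024) and for optimistic planning in games (Jin et al., 2021). Huix et al. (2023) analyze Langevin sampling of a smoothed optimistic posterior in bandits. Ishfaq et al. (2024) bound single-agent regret in terms of the sampling error. We know of no earlier hardness result for these posteriors in tabular problems, and of no sampler for the main agent that is subexponential in $\lambda$ and polynomial in the dimension. Without the optimistic prior, Thompson sampling can fail against an informed opponent (O'Donoghue et al., 2021), but succeeds in self-play on matrix games with a unique equilibrium (Abe et al., 2026).

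The closest hardness result is the observation of Dani et al. (2008) that ellipsoidal optimism is NP-hard in linear bandits over polytopes. Our first reduction also rests on the hardness of maximizing a norm over a polytope (Bodlaender et al., 1990), although in our games all actions are listed explicitly. Kane et al. (2022) prove hardness of reinforcement learning with linear value functions on exponentially large state spaces.

We borrow several tools. Sparse near-optimal strategies are due to Althöfer (1994) and Lipton & Young (1994). Splitting a Gibbs distribution into tractable pieces indexed by a net appears in Koehler et al. (2022). Flattening a vector by random signs and a Hadamard transform comes from Ailon & Chazelle (2009).

## 2. Problem Formulation

We consider an episodic zero-sum MG with horizon $H$, finitely many states, initial state $x^1$, and deterministic rewards in $[0,1]$. Action sets are finite and may depend on the state. For a matrix $M$, let $M_b$ be its column $b$ and let $\mathrm{val}(M)=\max_\mu\min_b\mu^\top M_b$.

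A hypothesis is a sequence $f=(f^1,\dots,f^H)$ of $Q$-functions. It induces the values $V_{f,h}(x)=\mathrm{val}(f^h(x,\cdot,\cdot))$, with $V_{f,H+1}=0$, and a maximin policy $\mu_f$. For a policy $\mu$, put $V^\mu_{f,h}(x)=\min_b\mu_h(x)^\top f^h(x,\cdot,b)$.

**Function classes.** The *tabular class* contains all $f$ such that $f^h$ takes values in $[0,H-h+1]$. For $H=1$ a hypothesis is an $A\times B$ matrix. In that case we also allow a *linear class* $\{\phi(\cdot,\cdot)^\top\theta:\theta\in\Theta\}\subseteq[0,1]^{A\times B}$, where the convex body $\Theta$ is given as in Lemma 1. The prior is uniform on the tabular class, or on $\Theta$. As in Xiong et al., the learning rate is $\eta=1/(4(H+1)^2)$.

**Posterior distributions.** Given a history of $t$ episodes, let $q$ draw $f^H,\dots,f^1$ in turn, with
$$q(f^h\mid f^{h+1})\propto\exp\Big(-\eta\sum_{i=1}^t\big[f^h(x_i^h,a_i^h,b_i^h)-r_i^h-V_{f,h+1}(x_i^{h+1})\big]^2\Big).$$
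In the tabular class, the entries of $f^h$ are independent given $f^{h+1}$. An entry observed $n\ge1$ times is a Gaussian of variance $1/(2\eta n)$, conditioned on $[0,H-h+1]$. Its *center* is the average of its regression targets, which lies in that interval.

Define $q^\mu$ in the same way with $V^\mu$ in place of $V$. The posteriors of the main agent and the booster agent are
$$p(f)\propto e^{\lambda V_{f,1}(x^1)}q(f),\qquad p^\mu(g)\propto e^{-\lambda V^\mu_{g,1}(x^1)}q^\mu(g).$$

**Performance metrics.** A sampler receives the class, the history and $\lambda\ge1$, and for the booster agent also $\mu$. Its error is measured in total variation. We write $\mathrm{poly}$ for a polynomial in the input length, $\lambda$ and the inverse error. Upper bounds count real arithmetic operations, as is customary in log-concave sampling. Lower bounds concern randomized Turing machines with discrete outputs, under the following standard hypothesis.

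**Assumption 1 (Randomized exponential time hypothesis).** For some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$.

## 3. Algorithm

### 3.1. Overview

Let $H=1$. Then $q=q^\mu$ is log-concave, and both posteriors have the form $p_U\propto e^{\lambda U}q$. A concave $U$ would make this distribution log-concave as well. We therefore approximate $U$ by a maximum of concave functions.

**Definition 1.** A finite family $(W_j)_{j\in J}$ of concave functions is an *$(\omega,\delta)$-envelope* of $U$ if
$$\mathbb E_qe^{\lambda W_j}\le e^\omega\,\mathbb E_qe^{\lambda U}\ \text{ for all }j,\qquad p_U\big(\lambda U>\lambda\max_jW_j+\omega\big)\le\delta .$$

**Algorithm 1 (Envelope Rejection Sampling).**

1. Estimate $Z_j=\mathbb E_qe^{\lambda W_j}$ for all $j\in J$, up to a common factor.
2. Draw $j$ with probability proportional to $Z_j$. Then draw $f$ with density proportional to $e^{\lambda W_j}q$.
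3. Return $f$ with probability $\min\{1,\ e^{\lambda U(f)-\omega}/\sum_{j'} e^{\lambda W_{j'}(f)}\}$. Otherwise go back to step 2.

### 3.2. The Main Agent

Here $U=\mathrm{val}$. We use two envelopes, each with an integer parameter $k$.

**Sparse envelope.** Let $j$ range over $k$-tuples of rows, and let $\mu_j$ be the empirical distribution of the tuple. Put $W_j(f)=\min_b\mu_j^\top f_b$.

**Heavy-row envelope.** This envelope is for the tabular class when every entry has been observed. Write $f=r+\Xi$, where $r$ is the observed reward matrix, and let $\zeta=1/(k\lambda)$. An index $j=(I,w)$ consists of a set $I$ of at most $k$ rows and a vector $w\in[0,1]^A$, supported on $I$, whose entries are multiples of $\zeta$. Define
$$K_j=\{\mu\in\Delta_A:\ w_a\le\mu_a\le w_a+\zeta\ \ (a\in I),\quad \mu_a\le1/k\ \ (a\notin I)\},$$
$$W_j(f)=\max_{\mu\in K_j}\min_{\nu\in\Delta_B}\ (\mu^\top r+w^\top\Xi)\,\nu .$$
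Indices with empty $K_j$ are discarded. Each $W_j$ is computed by a linear program. It is concave because it is a partial maximum of a function that is jointly concave in $(\mu,\Xi)$.

### 3.3. The Booster Agent

Here $U(g)=\max_b(-\mu^\top g_b)$. The $B$ linear functions $W_b(g)=-\mu^\top g_b$ form a $(0,0)$-envelope.

## 4. Sketch of the Main Ideas

### 4.1. Where the Exponent Comes From

There are $A^k$ tuples of $k$ rows, and the best of them loses about $k^{-1/2}$ in value. Enumeration thus costs $\exp(\tilde O(k))$, and rejection costs $\exp(\tilde O(\lambda/\sqrt k))$. The two balance at $k=\lambda^{2/3}$.

### 4.2. Optimism Maximizes a Norm

Suppose that the min-player's best column consists of centered Gaussian noise of variance $s^2$. A fixed strategy $\mu$ then has expected weight $\exp(\lambda^2s^2\|\mu\|_2^2/2)$. The other columns confine $\mu$ to a polytope. So the posterior favors a point of largest Euclidean norm in that polytope.

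To match the upper bound, we must store $k$ Boolean variables in $\mu$ so that a column can read each one with margin about $k^{-1/2}$. Storing one variable per row gives margin only $1/k$. We store them in the Walsh–Hadamard coefficients of $\mu$ instead. These can all have size nearly $k^{-1/2}$ at once, and by Parseval's identity their squares add up to the norm that optimism rewards.

### 4.3. A Second Step

With two steps, the min-player can choose among many states, and the max-player acts separately in each. Sparsifying at one state no longer shortens the description of her policy. The posterior must then decide at which states to be optimistic, which is a hitting-set problem.

## 5. Main Results

### 5.1. Theoretical Guarantee

**Theorem 1 (Samplers for matrix games).** Let $H=1$. Algorithm 1 samples, to any prescribed error:

(i) the main agent's posterior for a linear class in time $\mathrm{poly}\cdot\exp\big(O((\lambda\ln(2AB))^{2/3})\big)$;

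(ii) the main agent's posterior for the tabular class in time $\mathrm{poly}\cdot(2AB\lambda)^{O(\lambda/\sqrt n)}$, if every entry has been observed at least $n\ge1$ times;

(iii) the booster agent's posterior for a linear class in time $\mathrm{poly}$.

### 5.2. Matching Lower Bounds

**Theorem 2 (Matrix games).** Let Assumption 1 hold. Fix a rational $\alpha\in[0,2)$ and put $\psi=\min\{2/3,\,1-\alpha/2\}$. There is a constant $C$ such that, for $H=1$ and the tabular class, no algorithm with running time $\mathrm{poly}\cdot\exp(\lambda^\psi/\ln^C\lambda)$ samples the action $a\sim\mu_f$, $f\sim p$, with error at most $1/4$. This holds even on histories of $o(\lambda^2)$ episodes that observe every entry the same number $n\ge\lambda^\alpha$ of times.

**Theorem 3 (Longer horizons).** Fix $H\ge2$ and consider the tabular class. Both posteriors can be sampled in time $\mathrm{poly}\cdot e^{H\lambda}$. Under Assumption 1 there is a constant $C$ such that no algorithm with running time $\mathrm{poly}\cdot\exp(\lambda/\ln^C\lambda)$ samples the main agent's policy with error at most $1/4$, even on histories of $O(\lambda^{3/2})$ episodes. For $H\ge3$, this lower bound also holds for single-agent problems and for the booster agent's policy.

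Both reductions run in polynomial time. Without Assumption 1, they still show that a polynomial-time sampler would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 5.3. Interpretation of the Theorems

For tabular and linear classes, the tuning of Xiong et al. gives $\lambda$ of order $\sqrt T$, up to logarithmic factors. With $\lambda=\sqrt T$, our hard histories are shorter than $T$ episodes. The worst-case cost of one draw, up to polynomial factors, is then as follows.

| Posterior | Time |
|---|---|
| Booster agent, $H=1$ | polynomial |
| Main agent, $H=1$ | $\exp(\tilde\Theta(T^{1/3}))$ |
| Main agent, tabular, fixed $H\ge2$ | $\exp(\tilde\Theta(T^{1/2}))$ |
| Booster agent or single agent, tabular, fixed $H\ge3$ | $\exp(\tilde\Theta(T^{1/2}))$ |

For $H=1$, running both samplers with error $T^{-2}$ changes the expected regret by at most $2$, by a coupling argument. The regret guarantee of the exact algorithm is therefore preserved.

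The hardness can also occur in the first episode. Take as the prior the distribution $q$ from the proof of Theorem 2, which is a product of truncated Gaussians. The hard distribution is then the optimistic prior itself.

## 6. Conclusion

We determined the exponent of the time needed to sample the main agent's optimistic posterior in tabular zero-sum MGs. It is $\lambda^{2/3}$ for one step and $\lambda$ for two or more. In a matrix game, the two agents differ sharply: the booster agent is tractable and the main agent is not. We have not shown that the self-play algorithm, started from the uniform prior, generates hard histories by itself. That question remains open.

## A. Useful Lemmas and Additional Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The largest absolute entry is $\|\cdot\|_\infty$, and $x_-=\max\{-x,0\}$.

**Lemma 1 (Lovász & Vempala, 2006).** Let $\Theta\subset\mathbb R^d$ be a convex body given by a membership oracle, an inner ball of radius $R_1$ and an outer ball of radius $R_2$. Let $\varphi:\Theta\to[-\Gamma,\Gamma]$ be concave and given by an evaluation oracle. In time polynomial in $d$, $\Gamma$, $\ln(R_2/R_1)$ and $1/\delta$, one can sample the density proportional to $e^\varphi$ with error $\delta$. In the same time one can estimate $\int_\Theta e^\varphi$ within a factor $1\pm\delta$, with probability $1-\delta$.

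The next lemma combines the quasi-linear PCP of Dinur (2007), the degree reduction of Papadimitriou & Yannakakis (1991), and the sparsification lemma of Impagliazzo et al. (2001). The required number of variables is reached by adding unused ones.

**Lemma 2 (Gap satisfiability).** There are a rational $\gamma\in(0,1/2)$ and integers $D,C_0\ge1$ for which the following promise problem is NP-hard. The input is a CNF formula on $k-1$ variables, where $k$ is a power of $4$, with three literals per clause and at most $D$ occurrences of each variable. One must decide whether it is satisfiable or every assignment violates at least $\gamma k$ clauses. Under Assumption 1, no bounded-error algorithm solves this problem in time $\exp(O(k/\ln^{C_0}k))$.

We also use two standard Gaussian bounds. If $G$ is an $A\times B$ matrix of independent standard normals and $u\ge0$, then
$$\mathbb P\big(\|G\|\ge\sqrt A+\sqrt B+u\big)\le e^{-u^2/2},\qquad\mathbb Ee^{u\|G_b\|}\le e^{u\sqrt A+u^2/2}.\tag{A.1}$$

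**Lemma 3.** Let $X$ be $N(0,s^2)$ conditioned on an interval containing $0$. Then $|X|$ is stochastically dominated by $|N(0,s^2)|$. Moreover, $\mathbb P(|X|\ge x)\le e^{-x^2/(2s^2)}$ for $x\ge0$, and $\mathbb Ee^{uX}\le e^{|u|s+u^2s^2/2}$ for all $u$.

*Proof.* Given the sign of $X$, the variable $|X|$ is a half-normal conditioned to lie below a threshold. This gives the domination, the tail bound, and $|\mathbb EX|\le s$. Every exponential tilt of $X$ is a Gaussian of variance $s^2$ conditioned on an interval, so its variance is at most $s^2$. Hence $u\mapsto\ln\mathbb Ee^{uX}$ has second derivative at most $s^2$. ∎

**Lemma 4.** Suppose that $(W_j)_{j\in J}$ is an $(\omega,\delta)$-envelope of $U$ with $\delta\le1/2$, and that all these functions are bounded by a constant and computable in polynomial time. Then Algorithm 1 samples $p_U$ with error $O(\delta)$ in time $\mathrm{poly}\cdot(|J|e^\omega)^{O(1)}$.

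*Proof.* Let $Z=\mathbb E_qe^{\lambda U}$ and $\Sigma=\sum_je^{\lambda W_j}$. First suppose that steps 1 and 2 are exact. Proposals then have density proportional to $\Sigma q$, and the output has density proportional to $\min\{e^\omega\Sigma,e^{\lambda U}\}\,q$.

This minimum is at most $e^{\lambda U}$, with equality outside a set of $p_U$-measure at most $\delta$. So the output is within $\delta$ of $p_U$. The acceptance probability is at least
$$\frac{e^{-\omega}(1-\delta)Z}{\sum_jZ_j}\ge\frac{e^{-2\omega}}{2|J|}.$$
Thus $N=\lceil2|J|e^{2\omega}\ln(1/\delta)\rceil$ trials suffice with probability $1-\delta$.

Now implement steps 1 and 2 by Lemma 1 with accuracy $\delta/(N+|J|)$. The estimated weights multiply the output density by a factor $1\pm O(\delta)$. Failed estimates and inexact draws add $O(\delta)$ to the error in total. ∎

## B. Proof of Theorem 1

Part (iii) is Lemma 4 applied to the envelope of Section 3.3.

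*Proof of (i).* For the sparse envelope, $W_j\le\mathrm{val}$ pointwise. Draw $k$ rows independently from $\mu_f$, and let $\hat\mu$ be their empirical distribution. By Hoeffding's lemma,
$$\mathbb E\max_b(\mu_f-\hat\mu)^\top f_b\le\sqrt{\ln B/(2k)}.$$
Hence $\mathrm{val}(f)\le\max_jW_j(f)+\sqrt{\ln B/(2k)}$. We obtain an $(\omega,0)$-envelope with $\omega=\lambda\sqrt{\ln B/(2k)}$ and $|J|=A^k$. Take $k=\lceil\lambda^{2/3}/\ln^{1/3}(2AB)\rceil$ and apply Lemma 4. ∎

*Proof of (ii).* Put $s=\sqrt{8/n}$, $c=\lambda s$, $k=\lceil c\rceil$ and $Z=\mathbb E_qe^{\lambda\mathrm{val}}$. Under $q$, the entries of $\Xi$ are independent and satisfy the bounds of Lemma 3 with this $s$.

The heavy-row envelope has $|J|\le((A+1)(k\lambda+1))^k$. The sets $K_j$ cover the simplex: given $\mu$, take $I=\{a:\mu_a>1/k\}$ and round $\mu$ down on $I$. Since $\|\Xi\|_\infty\le1$, every $\mu\in K_j$ and $\nu\in\Delta_B$ satisfy
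$$\Big|\mu^\top f\nu-(\mu^\top r+w^\top\Xi)\nu-\sum_{a\notin I}\mu_a(\Xi\nu)_a\Big|\le k\zeta=1/\lambda.\tag{B.1}$$

We check the first condition of Definition 1. By (B.1),
$$\mathrm{val}(f)\ge W_j(f)-1/\lambda-\max_{a\notin I,\,b}|\Xi_{ab}|.$$
The last term is independent of $W_j$, which depends only on the rows in $I$. Its mean is at most $s\sqrt{2\ln(2AB)}$. Jensen's inequality gives
$$\mathbb E_qe^{\lambda W_j}\le e^{\omega_1}Z,\qquad\omega_1=1+c\sqrt{2\ln(2AB)}.$$

For the second condition, let $\nu_j$ be an optimal strategy of the minimizer in the game defining $W_j$, chosen as a function of the rows in $I$. Define
$$X_j=\max_{I'}\frac1k\sum_{a\in I'}(\Xi\nu_j)_a,$$
where $I'$ ranges over sets of at most $k$ rows outside $I$. The vectors $\mathbf 1_{I'}/k$ are the vertices of the polytope $\{0\le\mu_a\le1/k,\ \sum_a\mu_a\le1\}$ on those rows. So if $\mu_f\in K_j$, then (B.1) gives
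$$\mathrm{val}(f)\le\mu_f^\top f\nu_j\le W_j+1/\lambda+X_j .$$
By Lemma 3 and a sum over $I'$,
$$\mathbb E_q\big[e^{2\lambda X_j}\mid\text{rows in }I\big]\le(A+1)^ke^{2c+2c^2/k}\le(A+1)^ke^{4c}.$$

Let $E=\{\lambda\mathrm{val}>\lambda\max_jW_j+\omega\}$. On $E$, for an index with $\mu_f\in K_j$,
$$e^{\lambda\mathrm{val}}\le e^{\lambda W_j+2\lambda(\mathrm{val}-W_j)-\omega}\le e^{\lambda W_j+2+2\lambda X_j-\omega}.$$
Summing over $j$ and taking expectations gives $p(E)\le|J|(A+1)^ke^{\omega_1+4c+2-\omega}$. This is at most $\delta$ for some $\omega\ge\omega_1$ with $\omega=O(k\ln(2AB\lambda))+\ln(1/\delta)$. Lemma 4 completes the proof. ∎

## C. Proof of Theorem 2

Take a formula from Lemma 2. All asymptotics are as $k\to\infty$, uniformly over formulas. Put
$$L=\log_2k,\qquad\epsilon=\frac1{L\sqrt k},\qquad c=L^3k,\qquad\frac1s=\max\Big\{L^6\sqrt k,\ \big\lceil(16c)^{\alpha/(2-\alpha)}\big\rceil\Big\},$$
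and let $\lambda=16c/s$ and $n=2048/s^2$. Then $\lambda^\alpha\le s^{-2}\le n$. Since $1+\max\{1/2,\alpha/(2-\alpha)\}=1/\psi$, we also have
$$\lambda^\psi\le kL^{O(1)}.\tag{C.1}$$

**Rows.** There are two blocks of $k$ rows, and we write $\mu=(\mu^1,\mu^2)$. Let $\chi_1,\dots,\chi_{k-1}\in\{\pm1\}^k$ be the nonconstant rows of the Walsh–Hadamard matrix, each multiplied by an independent random sign. Define
$$m_i=\langle\mathbf 1,\mu^i\rangle,\qquad y_j^i=\langle\chi_j,\mu^i\rangle/\epsilon .$$
Parseval's identity gives
$$k\|\mu\|^2=m_1^2+m_2^2+\epsilon^2\|y\|^2.\tag{C.2}$$
For a literal $l$ of variable $j$, write $y_l=y^1_j$ if $l$ is positive and $y_l=-y^1_j$ otherwise.

**Columns.** Let $\gamma_0=\gamma/D$, $\rho_1=1$ and $\rho_2=1-\gamma_0/2$. We define a matrix $M$ by the payoffs $\mu^\top M_b$ of its columns:

- one *blank* column $b=0$, with payoff $0$;
- two *box* columns for each $(i,j)$, with payoffs $\epsilon(1/L+\rho_im_i\pm y_j^i)$;
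- one column for each clause $\mathcal C$, with payoff $\epsilon(1/L+m_1+\sum_{l\in\mathcal C}y_l)$.

Thus $A=2k$, $B=O(k)$ and $\|M\|_\infty\le4$.

**History.** The reward matrix is $1/2+M/16$, and every entry is observed $n$ times. This takes $ABn=O(\lambda^2/L^6)$ episodes. We rescale hypotheses by $F=16(f-1/2)$, which preserves optimal strategies. Since $\eta=1/16$, the posterior probability of an event $E$ is proportional to
$$Z(E)=\mathbb E\big[e^{(c/s)\mathrm{val}(F)};\ E,\ \|F\|_\infty\le8\big],\qquad F=M+sG,$$
where $G$ has independent standard normal entries. Let $Z$ be the total mass.

Put $Q_2=\rho_2^2\in[1-\gamma_0,1-\gamma_0/2]$. Put $Q_1=1$ if the formula is satisfiable, and $Q_1=1-2\gamma_0$ otherwise. The block with the larger $Q_i$ is the *winner*. Its value $Q^*$ exceeds the other by at least $\gamma_0/2$, and block 1 wins exactly when the formula is satisfiable.

**Lemma 5.** With probability $1-o(1)$ over the signs, there is a strategy $\mu^*$ such that
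$$\|\mu^*\|_\infty\le2/k,\qquad\mu^{*\top}M_b\ge\epsilon/L\ \ (b\ne0),\qquad k\|\mu^*\|^2=1+(1-1/k)Q^*/L^2 .$$

*Proof.* If block 1 wins, fix a satisfying assignment $y^*\in\{\pm1\}^{k-1}$. Otherwise let $y^*=\rho_2\mathbf 1$. Let $\mu^*$ equal $(\mathbf 1+\epsilon\sum_jy_j^*\chi_j)/k$ on the winner and zero on the other block.

By Hoeffding's inequality, $\|\epsilon\sum_jy_j^*\chi_j\|_\infty\le1$ except with probability $2ke^{-L^2/2}=o(1)$. In that case $\mu^*$ is a probability vector with entries at most $2/k$. Its coordinates are $(m_i,y^i)=(1,y^*)$ on the winner and $(0,0)$ on the other block. The payoff bounds follow by substitution, since a satisfied clause has $\sum_{l}y_l\ge-1$. The norm follows from (C.2). ∎

**Lemma 6.** Let $\mu$ be a strategy, and let $e_b=(\mu^\top M_b)_-$. If $\|e\|\le k^{2/5}\|\mu\|$, then
$$k\|\mu\|^2\le\sum_{i=1}^2m_i^2\,(1+Q_i/L^2)+o(L^{-2}).$$

*Proof.* Let $z_j^i$ be $y_j^i$ clipped to $[-\rho_im_i,\rho_im_i]$, so that $\|z\|\le\sqrt k$. The box columns give
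$$\|y-z\|\le\sqrt{2k}/L+\|e\|/\epsilon .$$
By (C.2), $\sqrt k\|\mu\|\le1+\epsilon\|y\|\le1+o(1)+\|e\|$. The hypothesis says $\|e\|\le k^{-1/10}\sqrt k\|\mu\|$, so $\|e\|\le2k^{-1/10}$ for large $k$. It follows that
$$\|e\|/\epsilon=o(\sqrt k),\qquad\|y-z\|=o(\sqrt k),\qquad\|y\|^2\le\|z\|^2+o(k).$$

By (C.2), it now suffices to prove $\|z^i\|^2\le Q_im_i^2k+o(k)$. This follows from the clipping, except for block 1 when the formula is unsatisfiable.

In that case, set variable $j$ to true if and only if $z_j^1>0$. Let $d_j=m_1-|z_j^1|\ge0$. For a literal $l$ of variable $j$, write $d_l=d_j$ and define $z_l$ like $y_l$. Every literal of a violated clause $\mathcal C$ has $z_l=d_l-m_1$. The column of that clause therefore gives
$$\sum_{l\in\mathcal C}d_l\ge2m_1-\frac1L-\frac{e_{\mathcal C}}\epsilon-\sum_{l\in\mathcal C}|y_l-z_l| .$$
Sum this over $\lceil\gamma k\rceil$ violated clauses. Each variable occurs at most $D$ times, so the Cauchy–Schwarz inequality yields $D\sum_jd_j\ge2\gamma m_1k-o(k)$. Since $m_1^2-(z_j^1)^2\ge m_1d_j$, we conclude that $\|z^1\|^2\le(1-2\gamma_0)m_1^2k+o(k)$. ∎

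**Lemma 7.** For signs as in Lemma 5, the strategy $\mu_F$ puts mass more than $0.99$ on the winner with posterior probability $1-o(1)$.

*Proof.* We first bound $Z$ from below. Let $E_0$ be the event that $\|F\|_\infty\le8$ and the blank column minimizes $\mu^{*\top}F_b$. On $E_0$ we have $\mathrm{val}(F)\ge s\mu^{*\top}G_0$. Hence
$$Z\ge\mathbb E\big[e^{c\mu^{*\top}G_0};E_0\big]=e^{c^2\|\mu^*\|^2/2}\,\mathbb P'(E_0),$$
where under $\mathbb P'$ the column $G_0$ has mean $c\mu^*$.

The entries of $c\mu^*$ are at most $2L^3$. With $\mathbb P'$-probability $1-o(1)$, every entry of $G$ is within $L$ of its mean. Then $\|F\|_\infty\le8$, and for large $k$ and all $b\ne0$,
$$\mu^{*\top}F_0\le3L^3s\le\epsilon/L-Ls\le\mu^{*\top}F_b .$$
The middle inequality uses $s\le L^{-6}k^{-1/2}$. Therefore
$$Z\ge\tfrac12e^{c^2\|\mu^*\|^2/2}.\tag{C.3}$$

Let $E$ be the event that $\mu_F$ has mass at most $0.99$ on the winner. We split it into three parts.

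*Part 1: $\mathrm{val}(F)<0$.* This contributes at most $1$ to $Z(E)$.

*Part 2: $\|G\|>k^{2/5}/s$.* By (A.1), this contributes at most $\exp\big(8c/s-k^{4/5}/(8s^2)\big)$. Since $1/s\ge L^6\sqrt k$, this is at most $1$ for large $k$.

*Part 3: the rest of $E$.* Write $\mu=\mu_F$. Every column has $\mu^\top F_b\ge0$, so $(\mu^\top M_b)_-\le s|\mu^\top G_b|$. Hence $\|e\|\le s\|G\|\|\mu\|\le k^{2/5}\|\mu\|$, and Lemma 6 applies.

The sum in that lemma is convex in the winner's mass, which lies in $[0,0.99]$. At mass $0.99$ the sum is below $1$ for large $k$. At mass $0$ it is at most $1+(Q^*-\gamma_0/2)/L^2$. Thus $\|\mu\|\le R$, where
$$kR^2=1+(Q^*-\gamma_0/4)/L^2 .$$
The blank column now gives $\mathrm{val}(F)\le s\mu^\top G_0\le sR\|G_0\|$. By (A.1), this part contributes at most
$$\exp\big(cR\sqrt{2k}+c^2R^2/2\big)\le\exp\big(2c+c^2R^2/2\big).$$

For large $k$, Lemma 5 gives $c^2(\|\mu^*\|^2-R^2)/2\ge\gamma_0L^4k/16$. Combining the three parts with (C.3),
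$$Z(E)/Z\le6\exp\big(2L^3k-\gamma_0L^4k/16\big)=o(1).\qquad∎$$

*Proof of Theorem 2.* Draw the signs, build the history, and run the supposed sampler. Answer "satisfiable" if the action lies in block 1. By Lemmas 5 and 7, the answer is correct with probability at least $0.99-1/4-o(1)>2/3$.

The history and $\lambda$ are polynomial in $k$. By (C.1), for a large enough $C$ the total time is $\exp(O(k/\ln^{C_0}k))$. This contradicts Lemma 2. ∎

## D. Proof of Theorem 3

For the upper bound, draw $f\sim q$ and accept it with probability $e^{\lambda(V_{f,1}(x^1)-H)}$. For the booster agent, draw $g\sim q^\mu$ and accept it with probability $e^{-\lambda V^\mu_{g,1}(x^1)}$. Both probabilities are at least $e^{-H\lambda}$.

For the lower bound, take a formula from Lemma 2 and add an unused variable, so that there are $2k$ literals. A *constraint* is a list of three literals: either a clause, or $(v,v,\bar v)$ for a variable $v$. The number $N$ of constraints lies between $k$ and $(D+1)k$.

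For a set $Y$ of literals, let $\mathrm{miss}(Y)$ count the constraints with no literal in $Y$. Put $\theta=\gamma/(8D)$, and call $Y$ *cheap* if $|Y|+\mathrm{miss}(Y)\le(1+4\theta)k$.

**Lemma 8.** If a cheap set exists, then the formula is satisfiable.

*Proof.* Add one literal from each missed constraint. The resulting set contains a literal of every variable, and it contains both literals for at most $4\theta k$ variables. An assignment whose true literals lie in this set violates at most $4\theta Dk<\gamma k$ clauses. The promise of Lemma 2 gives the claim. ∎

It remains to build games in which, for a satisfiable formula, $\mu_f$ reveals a cheap set with probability $1-o(1)$.

**Games.** At the last step there is one state for each literal. There the max-player chooses between a *safe* action with reward $1-\theta$ and a *risky* action with reward $0$. All rewards not specified are zero.

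- *Game I ($H=2$).* The min-player moves first. She may choose a constraint, which leads to one of its three listed literals uniformly at random. She may instead *stop*, which has reward $V^\circ=1-5\theta/6$ and leads to a state with a single action.
- *Game II ($H=3$, one agent).* A single action leads to a uniformly random constraint, where the max-player chooses one of the three literals. Here we put $V^\circ=1$.

Longer horizons are obtained by prepending steps with a single action.

**History.** Each of the three transitions from each constraint occurs $2\sqrt k$ times. In Game I, the stop action is played $k^{3/2}$ times. Each risky action is played $n_0$ times, and all other visits to literal states use the safe action. Here $K=\eta n_0\ge1$ is a constant to be chosen. Put
$$\Lambda=\lceil6(D+1)K/\theta\rceil,\qquad\lambda=\Lambda k .$$
The history has $O(\lambda^{3/2})$ episodes.

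Under $q$, the risky entries $u_l$ are independent, with density proportional to $e^{-Ku^2}$ on $[0,1]$. Using Lemma 3 for the first bound, for large $k$ we have
$$q\big(u_l\ge1-\theta-k^{-1/8}\big)\le e^{-K(1-2\theta)},\qquad q\big(u_l\ge1-1/\Lambda\big)\ge e^{-K}/\Lambda.\tag{D.1}$$

Call any other entry *deviant* if it differs from its center by more than $k^{-1/8}$. Each of these $O(k)$ entries has at least $\sqrt k$ observations. By Lemma 3, given the entries drawn before it, it is deviant with probability at most $e^{-\eta k^{1/4}}$.

The stop action and the entries at single-action states form the *trunk*. They have at least $k^{3/2}$ observations each, so for them the bound improves to $e^{-\eta k^{5/4}}$.

Let $E$ be the event that at most $k^{7/8}$ entries are deviant, none of them in the trunk. A union bound gives $q(E^c)\le2^{O(k)}e^{-\eta k^{9/8}}$. The optimistic factor lies between $1$ and $e^{O(k)}$, so $p(E^c)=o(1)$.

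**Lemma 9.** Let $Y_f$ be the set of literals at which $\mu_f$ plays the risky action. If $K$ is a large enough constant and the formula is satisfiable, then $p(Y_f\text{ is cheap})=1-o(1)$ in both games.

*Proof.* Each entry outside the trunk affects $O(1)$ constraints. On $E$, therefore, only $o(k)$ constraints are affected by deviant entries. An unaffected constraint has sampled value at most $1+o(1)$, and at most $1-\theta+o(1)$ if $Y_f$ misses it. We claim that on $E$,
$$V_{f,1}(x^1)\le V^\circ-\frac\theta6\cdot\frac{\mathrm{miss}(Y_f)}N+o(1).\tag{D.2}$$
In Game II this follows by averaging over the constraints. In Game I, the min-player can choose an unaffected missed constraint if there is one. Otherwise $\mathrm{miss}(Y_f)=o(k)$, and she can stop.

On $E$, all but $k^{7/8}$ of the literals in $Y_f$ satisfy $u_l\ge1-\theta-k^{-1/8}$. There are at most $4^k$ choices for the exceptional literals. By (D.1), (D.2) and $\lambda\theta/(6N)\ge K$, every fixed set $Y$ satisfies
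$$\mathbb E_q\big[e^{\lambda V_{f,1}(x^1)};E,\,Y_f=Y\big]\le4^k\exp\Big(\lambda V^\circ-K(1-2\theta)\big(|Y|+\mathrm{miss}(Y)\big)+o(k)\Big).$$

Next, fix a satisfying assignment. Suppose that its $k$ true literals have $u_l\ge1-1/\Lambda$ and that no entry is deviant. Every constraint contains a true literal, and $1/\Lambda\le\theta/2$. Hence $V_{f,1}(x^1)\ge V^\circ-1/\Lambda-o(1)$ in both games. Given the risky entries, no entry is deviant with probability $1-o(1)$. So (D.1) gives
$$\mathbb E_qe^{\lambda V_{f,1}(x^1)}\ge(e^{-K}/\Lambda)^k\exp\big(\lambda V^\circ-k-o(k)\big).$$

Since $\theta\le1/8$, we have $(1-2\theta)(1+4\theta)\ge1+\theta$. Summing over the at most $4^k$ sets that are not cheap,
$$p(E,\ Y_f\text{ is not cheap})\le\big(16e\Lambda e^{-K\theta}\big)^ke^{o(k)}.$$
As $\Lambda$ is linear in $K$, the right side is $o(1)$ for a large constant $K$. ∎

*Proof of Theorem 3.* Run the supposed sampler, and answer "satisfiable" if the returned policy gives a cheap set. By Lemma 8, this answer is never given for an unsatisfiable formula. By Lemma 9, it is given for a satisfiable formula with probability at least $3/4-o(1)$. Since $\lambda=\Theta(k)$, taking $C=C_0$ contradicts Lemma 2.

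Game II has a single agent, which proves the single-agent claim. For the booster agent, give all choices in Game II to the min-player and replace each reward $r$ by $1-r$. The map $g^h=(H-h+1)-f^h$ preserves the squared losses and gives $V^\mu_{g,1}=H-V_{f,1}$. It therefore carries $p$ to $p^\mu$ and preserves the greedy policy, so the same lower bound applies. ∎
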